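\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\MM{\mathbb{M}}
\def\HH{\mathbb{H}}
\def\VV{\mathbb{V}}
\def\XX{\mathbb{X}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\LL{\mathcal{L}}
\def\ind{\mathbf{1}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{Generic second order differentiability in optimal stopping of conditional McKean-Vlasov jump diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variational inequality for optimal stopping of a conditional McKean-Vlasov jump diffusion contains a second derivative with respect to the conditional law. We prove that the value function has this derivative generically, for a finite horizon and smooth data. At any prescribed state, and for almost every profit rate in an infinite-dimensional family of arbitrarily small smooth perturbations, the value function has a second order Fr\'echet expansion in the position and the law. At interior times it satisfies the variational inequality at that state, with a left derivative in time. We impose no ellipticity, bracket, convexity or monotonicity condition. If the payoffs depend on the position, we assume that its jumps determine those of the noise.

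Under the same assumptions and for almost every profit rate, we obtain the exact $1/n$ term in the value of the stopping problem for $n$ particles. An example shows that a generic constant running cost does not suffice for second order differentiability.
\end{abstract}

\section{Introduction}

Let $B=(B_1,\dots,B_m)$ be a Brownian motion and $\widetilde N$ an independent compensated Poisson random measure with L\'evy measure $\nu$. A conditional McKean-Vlasov jump diffusion in $\RR^d$, started at time $s$, is described by
\begin{equation}\label{state}
\begin{split}
dX(t)&=\alpha(Y(t))dt+\beta(Y(t))dB(t)+\int\gamma(Y(t^-),\zeta)\widetilde N(dt,d\zeta),\\
Y(t)&=(s+t,X(t),\mu_t),
\end{split}
\end{equation}
where $\mu_t$ is the law of the solution given the common noise $B_1$. The process $Y$ is Markovian, and we denote its generator by $\G$. A profit rate $f$, a bequest function $g$ and a horizon $T$ lead to the following problem.

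\begin{problem}\label{prob}
For $Y(0)=y=(s,x,\mu)$, find
\[
\Phi(y)=\sup_{\tau\le T-s}J^\tau(y),\qquad J^\tau(y)=\EE^y\Big[\int_0^\tau f(Y(t))dt+g(Y(\tau))\Big].
\]
\end{problem}

Agram and \O ksendal \cite{AO} proved that a sufficiently regular solution of
\begin{equation}\label{VI}
\max\{\G\phi+f,\;g-\phi\}=0
\end{equation}
is the value function. They solved two examples, both of which reduce to the conditional mean. Because of the common noise, $\G$ contains a second Fr\'echet derivative in $\mu$. We address the converse question: does $\Phi$ have this derivative, and does it satisfy \eqref{VI} pointwise?

The usual tools do not apply. The conditional law is infinite-dimensional and is driven by one Brownian motion, so the equation is highly degenerate. In finite dimensions, degenerate problems can be handled by semiconvexity and Alexandrov's theorem; see Krylov \cite{K}. That theorem fails in Hilbert space, where the convex function $|x^+|^2$ on $\ell^2$ has a second order Fr\'echet expansion at no point; see Borwein and Noll \cite{BN} for this subject. Moreover, a statement about almost every state need not cover any of the states that a degenerate process visits.

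We show that the answer is yes at \emph{each} state for \emph{almost every} profit rate. The data are smooth, and if $f$ or $g$ depends on $x$, the jumps of $X$ must determine those of the noise. We replace $f$ by $f-c+\sum_k\theta_k\varphi_k$, where the $\varphi_k$ are smooth, separate measures, and can be as small as we wish. Theorem \ref{main} says that, given $y$ with $0<s<T$, for almost every $(c,\theta)$ the function $\Phi$ has a second order Fr\'echet expansion at $y$ and satisfies \eqref{VI} there, with a left derivative in time. It follows that, for almost every $(c,\theta)$, the same holds at $Y(t)$ for $P\otimes dt$-almost all $(\omega,t)$.

These are pointwise statements, and the exceptional parameters depend on $y$. We do not claim that the second derivative is continuous or that the free boundary is Lipschitz, as the verification theorem of \cite{AO} requires.

The closest earlier results that we know are the following.

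\noindent (i) Talbi, Touzi and Zhang \cite{TTZ1} derive an obstacle equation for a mean-field stopping problem based on the law of the stopped process, provided the value function is regular. They point out the difficulty of proving such regularity and treat viscosity solutions in \cite{TTZ2}. Cosso and Perelli \cite{CP} prove the viscosity property for the unstopped law, without common noise.

\noindent (ii) For optimal stopping in Hilbert spaces, Federico, Ferrari, Riedel and R\"ockner \cite{FFRR} prove $C^1$ regularity under a nondegeneracy condition. Bolli and Ferrari \cite{BF} obtain a locally H\"older gradient when the semigroup is smoothing. Their results hold at all points, but they are of first order.

\noindent (iii) Bouchard and Tan \cite{BT} obtain $C^2$ regularity and the particle rate $1/n$ for a drift control problem with common noise, constant volatilities and a reward that is strictly concave in the control. Stopping problems have no such strict concavity.

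\noindent (iv) For the classical obstacle problem, Serfaty and Serra \cite{SS} give perturbation expansions near regular free boundaries, and Figalli, Ros-Oton and Serra \cite{FRS} prove generic regularity of the free boundary. Our proof uses no information about the free boundary.

Our starting point is known. The optimal stopping times for all constant costs $c$ are the passage times of one monotone process $\xi$, the lower envelope of the Gittins index; see Weber \cite{We}, El Karoui and Karatzas \cite{EK}, and Bank and El Karoui \cite{BEK}. We construct $\xi$ as a projection in $L^2$. The idea of studying sensitivity by differentiating a projection goes back to Mignot \cite{Mi}. Rademacher's theorem differentiates $\xi$ in the directions $\varphi_k(Y(t))$ for almost every $\theta$. The difficulty is that a change of $\mu$, or the noise of a finite population, perturbs the profit by a process that depends on the whole past. The main step of the paper shows that, to second order, every such perturbation can be assembled from the directions $\varphi_k(Y(t))$.

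The paper is organised as follows. Section 2 gives the assumptions and the expansion of the state process. Section 3 states and proves the main theorem. Section 4 treats a finite population and gives the counterexample. The Appendix proves the expansions of the dynamics.

\section{The conditional law and its Fr\'echet derivatives}

Let $\MM$ be the set of probability measures on $\RR^d$ with finite moments of all orders, with the Polish topology of convergence in all Wasserstein distances. Put $S=[0,T]\times\RR^d\times\MM$. The data depend on $\mu$ through $M=\<\mu,q\>$, where $q$ maps $\RR^d$ into a separable Hilbert space $\HH$, possibly of infinite dimension. We regard them as functions of $(s,x,M)$ and assume:

\begin{description}
\item[(H1)] The functions $q$, $\alpha$, $\beta$ and $\gamma(\cdot,\zeta)/|\zeta|$ are $C^\infty$. Their values at the origin and each of their derivatives of order at least one are bounded, uniformly in $\zeta$. Also $\int|\zeta|^p\nu(d\zeta)<\infty$ for all $p\ge2$.
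\item[(H2)] The functions $f$ and $g$ are $C^\infty$, and each derivative has polynomial growth.
\item[(H3)] Either (a) $f$ and $g$ do not depend on $x$, or (b) there is a Borel set carrying $\nu$ on which $\zeta\mapsto\gamma(y,\zeta)$ is injective and nonzero, for every $y$.
\end{description}

In case (a) we delete $x$ and $X$ from the state. The payoffs in both examples of \cite{AO} are of this type. Condition (b) is empty if $\nu=0$, and it can always be arranged by adding $\int\zeta\widetilde N(dt,d\zeta)$ to the coordinates of $X$.

Given $y=(s,x,\mu)$, we let $\mu_t$ be the conditional law of the solution whose initial value has law $\mu$ and is independent of the noise. We then let $X$ solve \eqref{state} from $x$ with this flow $\mu_t$. Let $\Lambda$ be the L\'evy process $(B,\int\zeta\widetilde N)$, or just $B_1$ in case (a). Pathwise uniqueness gives the \emph{flow property}: for $t\ge r$, $Y(t)$ is a measurable function of $Y(r)$ and the increments of $\Lambda$ on $[r,t]$.

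Fix bounded functions $\varphi_1,\varphi_2,\dots$ of $(s,x,M)$ such that $\sum_k\|\varphi_k\|_{C^j}<\infty$ for every $j$. We assume that they are \emph{separating}: no nonzero finite signed measure on $S$ annihilates all of them. Such families exist. Indeed, adding the component $x\mapsto e^{-|x-\cdot|^2}\in L^2(\RR^d)$ to $q$ makes $\mu\mapsto M$ injective, and one can then take small multiples of the sines and cosines of a dense sequence of linear functionals. From now on the profit rate is
\[
f_{c,\theta}=f-c+\sum_k\theta_k\varphi_k,\qquad (c,\theta)\in\RR\times(-1,1)^{\mathbb N}.
\]
``Almost every'' refers to Lebesgue measure for $c$ and the product of uniform laws for $\theta$.

Fix an integer $j_0\ge d+3$ and let $\VV$ be the Hilbert space with norm
\[
|\phi|_\VV^2=\sum_{|j|\le j_0}\int|\partial^j\phi(x)|^2(1+|x|^2)^{-d-2}dx .
\]
By Sobolev's inequality, $x\mapsto\delta_x$ is a $C^3$ map into $\VV^*$ with derivatives of polynomial growth. Thus $\MM\subset\VV^*$, and the norm of $\VV^*$ is weaker than a polynomially weighted total variation norm. Put $\XX=\RR^d\times\VV^*$.

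\begin{definition}\label{def}
A function $\phi$ on $S$ is twice differentiable at $y=(s,x,\mu)$ if there are a bounded linear form $D\phi$ and a bounded symmetric bilinear form $D^2\phi$ on $\XX$ such that
\[
\phi(s,x',\mu')=\phi(y)+D\phi(z)+\tfrac12D^2\phi(z,z)+o(|z|^2)
\]
as $z=(x'-x,\mu'-\mu)\to0$ in $\XX$, with $\mu'\in\MM$.
\end{definition}

Let $\beta_1$ be the first column of $\beta$. For functions of $x$ put $A_1\phi=\beta_1\cdot\nabla\phi$ and
\[
A_0\phi=\alpha\cdot\nabla\phi+\tfrac12{\rm tr}(\beta\beta^T\nabla^2\phi)+\int\{\phi(x+\gamma)-\phi(x)-\gamma\cdot\nabla\phi(x)\}\nu(d\zeta).
\]
It\^o's formula for the Dirac mass at the solution, followed by conditioning on $B_1$, shows that the stochastic Fokker-Planck equation of \cite{AO2} holds in $\VV^*$:
\begin{equation}\label{FP}
d\mu_t=A_0^*\mu_tdt+A_1^*\mu_tdB_1(t).
\end{equation}
Its coefficients have moments of all orders. The generator is $\G=\partial_s+\G_0$, where
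\begin{equation}\label{gen}
\G_0\phi=A_0\phi+\<\nabla_\mu\phi,A_0^*\mu\>+D^2_{x\mu}\phi(\beta_1,A_1^*\mu)+\tfrac12D^2_\mu\phi(A_1^*\mu,A_1^*\mu).
\end{equation}
(The July 2022 version of \cite{AO} has a factor $\frac12$ in the mixed term, which does not affect its examples.) Dynkin's formula gives
\begin{equation}\label{dynkin}
J^\tau(y)=g(y)+\EE\int_0^\tau(h^y_t-c)dt,\qquad h^y_t=(f_{0,\theta}+\G g)(Y(t)).
\end{equation}
Write $\bar T=T-s$ and $\lambda=P\otimes dt$ on $\Omega\times[0,\bar T)$, and let $\|\cdot\|_p$ be the norm of $L^p(\lambda)$. The following lemma concerns only the dynamics and is proved in the Appendix.

\begin{lemma}\label{flow}
There are a progressive process $\Theta\in L^4(\lambda;\XX)$ and a bounded bilinear map $\Theta_2:\XX^2\to L^2(\lambda)$ such that, for $z=(x'-x,\mu'-\mu)$ with $|z|\le1$,
\[
\|h^{(s,x',\mu')}-h^y-\Theta\cdot z-\Theta_2(z,z)\|_2\le C|z|^3 .
\]
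For fixed $\mu$, the constant $C$ and the norms of $h^y,\Theta,\Theta_2$ grow at most polynomially in $x$. Moreover $\|h^{(s-\delta,x,\mu)}-h^y\|_2\le C\delta$ for $0\le\delta\le s$.
\end{lemma}

\section{Necessary variational inequalities for optimal stopping of conditional McKean-Vlasov jump diffusions}

\begin{theorem}\label{main}\textbf{(Generic second order differentiability)}
Assume (H1)--(H3), and let $\Phi$ be the value function of Problem \ref{prob} with profit rate $f_{c,\theta}$.
\begin{itemize}
\item[(A)] Fix $y\in S$ with $s<T$. For almost every $(c,\theta)$, the optimal stopping time from $y$ is unique and $\Phi$ is twice differentiable at $y$.
\item[(B)] If also $s>0$, then for almost every $(c,\theta)$ the left derivative $\partial_s\Phi(y)$ exists and
\begin{equation}\label{VI2}
\max\{\G\Phi(y)+f_{c,\theta}(y),\;g(y)-\Phi(y)\}=0 .
\end{equation}
\item[(C)] Let $\pi$ be any finite Borel measure on $S\cap\{0<s<T\}$. For almost every $(c,\theta)$, the function $\Phi$ is twice differentiable and satisfies \eqref{VI2} at $\pi$-almost every point. In particular, for a given initial state, this holds at $Y(t)$ for $P\otimes dt$-almost all $(\omega,t)$.
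\end{itemize}
\end{theorem}

The proof occupies the rest of this section. We fix $y$ and write $h=h^y$.

\subsection{A projection which solves the problem for all costs}

Let $\mathbb F=\{\F_t\}$ be the completed filtration of $\Lambda$. For use in Section 4 we allow an \emph{auxiliary noise} $W$, independent of $\Lambda$. It is a L\'evy process started from an independent random point. Its filtration is $\{\F^W_t\}$, and the completed joint filtration is $\{\widehat\F_t\}$. Unless stated otherwise, stopping times are bounded by $\bar T$ and refer to the joint filtration, and $L^p$ consists of processes progressive for it. We write $(\eta,\eta')=\int\eta\eta'd\lambda$ and $I_\tau=\ind_{\{t<\tau\}}$.

Let $\mathcal K\subset L^2$ be the closed convex cone of $\mathbb F$-adapted, nonincreasing, right-continuous processes, and let $\Pi$ be the projection onto $\mathcal K$. Define
\[
\xi=\Pi h,\qquad \tau_c=\inf\{t:\xi_t\le c\}\wedge\bar T,\qquad U_t=\EE\Big[\int_t^{\bar T}(h_r-\xi_r)dr\,\Big|\,\F_t\Big],
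\]
with $U$ c\`adl\`ag. Note that $I_{\tau_c}=\ind_{\{\xi>c\}}$ and that $\xi_0\in(-\infty,\infty]$ is deterministic.

\begin{lemma}\label{proj}
(a) We have $U\ge0$ and $U_{\tau_c}=0$. For every stopping time $\tau$,
\begin{equation}\label{regret}
\Delta_c(\tau):=(h-c,I_{\tau_c}-I_\tau)=\EE[U_\tau]+\int|\xi-c|\,|I_\tau-I_{\tau_c}|\,d\lambda .
\end{equation}
Thus $\tau_c$ is the smallest optimal stopping time, and the only one if $\lambda(\xi=c)=0$.

(b) Let $\eta\in L^2$ be $\mathbb F$-progressive and $\kappa=\Pi(h+\eta)-\xi$. Then $(\eta-\kappa,\vartheta(\kappa))\ge0$ for every nondecreasing Lipschitz function $\vartheta$. In particular $\inf\eta\le\kappa\le\sup\eta$.

(c) For $r\le t$ we have $\xi_t=\xi_r\wedge\xi^r_t$, where $\xi^r_t$ is a function of $Y(r)$ and the increments of $\Lambda$ after $r$.
\end{lemma}

\dproof
(a) We use that $(h-\xi,k-\xi)\le0$ for $k\in\mathcal K$. If $\vartheta$ is Lipschitz, then $\xi\pm\eps\vartheta(\xi)\in\mathcal K$ for small $\eps$. Hence $h-\xi$ is orthogonal to all bounded functions of $\xi$, including $1$ and $I_{\tau_c}$. By independence, $\F_t$ can be replaced by $\widehat\F_t$ in the definition of $U$. So $(h-\xi,I_\tau)=-\EE[U_\tau]$ for all $\tau$, which gives \eqref{regret} and $\EE[U_{\tau_c}]=0$. To see that $U\ge0$, take $k=\xi+I_\tau$, with $\tau=t$ on $\{U_t<0\}$ and $\tau=\bar T$ elsewhere.

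(b) We may assume that $\vartheta$ is 1-Lipschitz. Put $\xi'=\xi+\kappa$. Both $\xi+\vartheta(\kappa)$ and $\xi'-\vartheta(\kappa)$ are nondecreasing functions of the pair $(\xi,\xi')$, so they belong to $\mathcal K$. Insert them in the inequalities for $\xi$ and $\xi'$ respectively, and add. The bounds follow by taking $\vartheta(u)=(u-\sup\eta)^+$ and $\vartheta(u)=-(\inf\eta-u)^+$.

(c) Define $\xi^r$ and $\tau_c^r$ in the same way on $[r,\bar T)$, using the filtration generated by $Y(r)$ and the later increments of $\Lambda$. By the flow property, $h$ is adapted to it. The proof of (a) shows that $\tau^r_c$ is the smallest optimal time among all stopping times $\tau\ge r$. Exchange $\tau_c$ and $\tau_c^r$ on $\{\tau_c>r\}$. The sum of their expected gains is unchanged, so both new times are optimal. Minimality gives $\tau_c=\tau_c^r$ on that event. Hence $\{\xi_t>c\}=\{\xi_r>c,\ \xi_t^r>c\}$ a.s.\ for all rational $c$.
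\fproof

Suppose that $h$ is replaced by $h+\eta$. The gain from choosing a new stopping time is
\begin{equation}\label{R}
\begin{split}
R_c(\eta)&=\sup_\tau\,(h+\eta-c,I_\tau)-(h+\eta-c,I_{\tau_c})\\
&=\sup_\tau\big\{(\eta,I_\tau-I_{\tau_c})-\Delta_c(\tau)\big\}.
\end{split}
\end{equation}
Our aim is to show that $R_c$ is asymptotically quadratic. It is convex and 1-Lipschitz on $L^1$, and by \eqref{regret},
\[
0\le R_c(\eta)\le\bar R_c(\eta):=\int(|\eta|-|\xi-c|)^+d\lambda .
\]
Comparing the slopes of $u\mapsto R_c(\eta+u\eta')$ on $[-1/b,0]$, $[0,1]$ and $[0,1/b]$, we get
\begin{equation}\label{cont}
|R_c(\eta+\eta')-R_c(\eta)|\le b\,\bar R_c\big(|\eta|+|\eta'|/b\big),\qquad 0<b\le1 .
\end{equation}
For $\lambda$-integrable $w$, put $D_c(w)=-\frac{d}{dc}\int_{\{\xi>c\}}w\,d\lambda$. This derivative exists for a.e.\ $c$, and since $\xi_0$ is deterministic,
\begin{equation}\label{D}
\int_\RR|D_c(w)|dc\le\int_{\{\xi<\xi_0\}}|w|d\lambda .
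\end{equation}

\begin{lemma}\label{leb}
(a) Let $w\ge0$ be integrable. For a.e.\ $c$, every family $\eta^\eps$ with $\EE[|\eta_t^\eps|^4|\Lambda]\le\eps^4\EE[w_t|\Lambda]$ satisfies
\[
\limsup_{\eps\downarrow0}\eps^{-2}\bar R_c(\eta^\eps)\le3D_c(1+w).
\]
(b) Let $w$ be bounded. Let $\kappa^\eps$ be uniformly bounded measurable processes, continuous in $\eps>0$, which converge $\lambda$-a.e.\ to $\kappa$ as $\eps\downarrow0$. Then for a.e.\ $c$,
\[
\lim_{\eps\downarrow0}\eps^{-1}\int w\,\big(\ind_{\{\xi+\eps\kappa^\eps>c\}}-\ind_{\{\xi>c\}}\big)d\lambda=D_c(w\kappa).
\]
\end{lemma}

\dproof
(a) Use $(a-b)^+\le\min(a,a^4/b^3)$ and condition on $\Lambda$. This gives
\[
\eps^{-2}\bar R_c(\eta^\eps)\le\eps^{-1}\int(1+w)\min\big(1,\eps^3|\xi-c|^{-3}\big)d\lambda
=\int_1^\infty\frac{3F(\eps r)}{\eps r^4}dr,
\]
where $F(r)=\int_{\{|\xi-c|\le r\}}(1+w)d\lambda$. If $D_c(1+w)$ exists, then $F(r)/2r$ is bounded and tends to it as $r\downarrow0$. Dominated convergence gives the claim.

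(b) If $\kappa^\eps=\kappa$ takes finitely many values, this follows from the definition of $D_c$. In general we may assume $w\ge0$. Round $\sup_{\eps<1/j}\kappa^\eps$ upwards to a multiple of $1/j$, and call the result $\kappa_j$. The upper limit in question is at most $D_c(w\kappa_j)$. By \eqref{D} this tends to $D_c(w\kappa)$ in $L^1(dc)$, hence a.e.\ along a subsequence. The lower limit is treated in the same way.
\fproof

\subsection{Regular parameters}

The process $Y$ does not depend on $\theta$. By Lemma \ref{proj}(b), the projections for two parameters $\theta,\theta'$ differ $\lambda$-a.e.\ by at most $\sum_k|\theta_k-\theta_k'|\|\varphi_k\|_\infty$. Extending from a countable dense set of parameters, we obtain jointly measurable versions for which this bound holds identically. With these versions, put
\[
\xi(v)=\Pi\Big(h+\sum_{k\le l}v_k\varphi_k(Y)\Big)\quad\text{for small }v\in\RR^l .
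\]
We call $\theta$ \emph{regular} if, for every $l$, the map $v\mapsto\xi_t(v)(\omega)$ is differentiable at $0$ for $\lambda$-a.e.\ $(\omega,t)$. By the theorems of Rademacher and Fubini, almost every $\theta$ is regular. From now on we fix a regular $\theta$.

A \emph{level interval} is a maximal nonempty open time interval on which $\xi$ is constant. Put
\[
\sigma_{r,\delta}=\inf\{t\ge r:U_t\le\delta\},\qquad\sigma_r=\lim_{\delta\downarrow0}\sigma_{r,\delta}.
\]
By \eqref{regret}, the next lemma means that stopping inside a level interval is never optimal.

\begin{lemma}\label{ties}
Fix $r$. Almost surely, if $r$ belongs to a level interval $(a,b)$, then $\sigma_r\ge b$.
\end{lemma}

\dproof
Let $\eta=\ind_{\{t<r\}}$ and $\kappa^\eps=(\Pi(h+\eps\eta)-\xi)/\eps\in[0,1]$. The process $\eta$ is a function of $Y(t)$. Since the $\varphi_k$ are separating, $\eta$ lies in the closed span of the $\varphi_k(Y)$ in $L^2$. As $\theta$ is regular and $\Pi$ is 1-Lipschitz, $\kappa^\eps$ has a two-sided limit $\kappa$ in $L^2$ when $\eps\to0$. We record three properties of $\kappa$.

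First, on each level interval, $\kappa^\eps$ is nonincreasing for $\eps>0$ and nondecreasing for $\eps<0$. Hence, almost surely, $\kappa$ is a.e.\ constant on each level interval.

Second, $\EE\int_{\sigma_r}^{\bar T}(h-\xi)dt=\lim_\delta\EE[U_{\sigma_{r,\delta}}]=0$. Lemma \ref{proj}(a) for $h+\eps\eta$, $\eps>0$, therefore gives
\[
0\le\EE\int_{\sigma_r}^{\bar T}(h-\xi-\eps\kappa^\eps)dt=-\eps\,\EE\int_{\sigma_r}^{\bar T}\kappa^\eps dt .
\]
So $\kappa=0$ a.e.\ on $\{t\ge\sigma_r\}$.

Third, Lemma \ref{proj}(b) gives $(\eta-\kappa,(1-j\kappa)^+)\le0$ for all $j$. Letting $j\to\infty$ yields $(\eta,\ind_{\{\kappa=0\}})\le0$. So $\kappa>0$ a.e.\ on $\{t<r\}$.

These properties exclude $a<r\le\sigma_r<b$.
\fproof

\subsection{Elementary perturbations}

Let $\mathcal A$ be the linear span of the processes $G\,e$, where
\begin{equation}\label{typeA}
e_t=\ind_A\ind_{\{\xi_r>a\ge\xi_t\}}\varphi_k(Y(t)),\qquad A\in\F_r,\quad a\in\RR,
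\end{equation}
and $G$ is $\F^W_r$-measurable with finitely many values. Let $\mathcal B$ be the linear span of the bounded progressive processes $\psi$ such that, for some $r$ and some $\delta>0$,
\begin{equation}\label{typeB}
\psi=0\text{ outside }[r,\sigma_{r,\delta}),\qquad\EE\Big[\int\psi_tdt\,\Big|\,\widehat\F_r\Big]=0 .
\end{equation}
We show that these processes span a dense set, that $R_c$ is asymptotically quadratic on $\mathcal A$, and that $\mathcal B$ has no effect at second order.

\begin{lemma}\label{dense}
The space $\mathcal A+\mathcal B$ is dense in $L^4$ for the seminorm $\|\eta\ind_{\{\xi<\xi_0\}}\|_4$.
\end{lemma}

\dproof
Let $\phi\in L^{4/3}$ vanish on $\{\xi=\xi_0\}$ and annihilate $\mathcal A+\mathcal B$. By the Hahn-Banach theorem it suffices to show that $\phi=0$.

\emph{Step 1.} Restrict $\lambda$ to $[r,\sigma_{r,\delta})$. Condition \eqref{typeB} says that $\psi$ has conditional expectation zero given $\widehat\F_r$ under this measure. Thus $\phi$ agrees a.e.\ on $[r,\sigma_{r,\delta})$ with an $\widehat\F_r$-measurable variable. Taking $r,\delta$ rational and using Lemma \ref{ties}, we find that $\phi$ is a.e.\ constant on each level interval. So for almost all pairs $u<t$,
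\begin{equation}\label{const}
\phi_u=\phi_t\quad\text{a.s. on }\{\xi_u=\xi_t\}.
\end{equation}

\emph{Step 2.} For $G,A,r,a$ as in \eqref{typeA}, the signed measure
\[
C\mapsto\int\phi_u\,G\ind_A\ind_{\{\xi_r>a\ge\xi_u\}}\ind_C(Y(u))\,d\lambda
\]
on $S$ annihilates every $\varphi_k$, so it is zero. Time is a coordinate of $Y$. Hence the integrand has expectation zero for a.e.\ $u$, simultaneously for rational $r,a$ and for $G,A,C$ in countable generating families. A monotone class argument gives, for a.e.\ $u$ and all rational $r<u$,
\begin{equation}\label{orth}
\EE\big[\phi_u\,\big|\,\widehat\F_r\vee\sigma(\xi_u,Y(u))\big]=0\quad\text{on }\{\xi_u<\xi_r\}.
\end{equation}
This extends to all $r<u$ by approximation from above, because $\xi$ is right-continuous.

\emph{Step 3.} Fix $t$ such that \eqref{orth} holds at $u=t$ and \eqref{const} holds for a.e.\ $u<t$. Put $\varsigma=\min\{u:\xi_u=\xi_t\}$. We already have $\phi_t=0$ on $\{\varsigma=0\}$. Choose nested partitions $0=u_0<\dots<u_l=t$, with mesh tending to zero, whose positive points satisfy \eqref{const} and \eqref{orth}. For one such partition, let
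\[
E_i=\{u_{i-1}<\varsigma\le u_i\}=\{\xi_{u_i}<\xi_{u_{i-1}}\}\cap\{\xi_t^{u_i}\ge\xi_{u_i}\},
\]
where we used Lemma \ref{proj}(c). Let $\mathcal C_i$ be generated by $\widehat\F_{u_{i-1}}$, by $Y(u_i)$, and by the increments of $(\Lambda,W)$ after $u_i$.

These increments are independent of $\widehat\F_{u_i}$. So for $C\in\mathcal C_i$, the conditional probability of $C\cap\{\xi_t^{u_i}\ge\xi_{u_i}\}$ given $\widehat\F_{u_i}$ is measurable for $\widehat\F_{u_{i-1}}\vee\sigma(\xi_{u_i},Y(u_i))$. By \eqref{const} and \eqref{orth},
\[
\EE[\phi_t\ind_{C\cap E_i}]=\EE[\phi_{u_i}\ind_{C\cap E_i}]=0 .
\]
Thus $\phi_t$ has conditional expectation zero given the $\sigma$-algebra on $\{\varsigma>0\}$ formed by the sets $\bigcup_i(C_i\cap E_i)$, $C_i\in\mathcal C_i$. By the flow property these $\sigma$-algebras increase under refinement. By martingale convergence, $\phi_t$ has conditional expectation zero given their limit $\mathcal C$.

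The following are $\mathcal C$-measurable, as limits along the partitions: the time $\varsigma$, the path of $(\Lambda,W)$ before $\varsigma$, its increments after $\varsigma$, and $Y(\varsigma^-)$ and $Y(\varsigma)$. Only the jump of the noise at $\varsigma$ remains. The process $W$ is independent of $\varsigma$, so a.s.\ it does not jump there. In case (H3)(a), $\Lambda$ is continuous. In case (H3)(b), its jump is a Borel function of $(Y(\varsigma^-),Y(\varsigma))$, since an injective Borel map has a Borel inverse. Hence $\mathcal C$ determines the whole noise on $\{\varsigma>0\}$, and $\phi_t=0$ a.s.
\fproof

\begin{lemma}\label{elem}
Let $e=(e_1,\dots,e_l)$, where $e_j$ has the form \eqref{typeA} with data $A_j,r_j,a_j,k_j$. For a.e.\ $c$ there is a quadratic form $Q$ on $\RR^l$ such that
\[
R_c(G^\eps\cdot e+\psi^\eps)=\tfrac12\EE[Q(G^\eps)]+o(\eps^2)
\]
under the following conditions. Each $G_j^\eps$ is $\F^W_{r_j}$-measurable with finitely many values, and $\EE|G^\eps|^4=O(\eps^4)$. The process $\psi^\eps$ is a sum of processes \eqref{typeB}, one for each of finitely many fixed pairs $(r,\delta)$, with $L^4$ norms $O(\eps)$. The noise $W$ may depend on $\eps$.
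\end{lemma}

\dproof
\emph{Step 1.} Let $c\notin\{a_1,\dots,a_l\}$ and $0<b<\min_j|a_j-c|$. Put $\tau'=\tau_{c+b}$ and $\tau''=\tau_{c-b}$. If $|\eta|\le b$, then the supremum in \eqref{R} can be restricted to $\tau'\le\tau\le\tau''$. Indeed,
\[
(h+\eta-c,I_{\tau\vee\tau'}-I_\tau)\ge(h-c-b,I_{\tau'}-I_{\tau\wedge\tau'})\ge0,
\]
and in the same way $\tau\wedge\tau''$ is at least as good as $\tau$.

For $z\in\RR^l$ let $Z(z)$ be the random vector with coordinates
\[
Z_k(z)=\sum_{j:\ a_j>c,\ k_j=k}z_j\ind_{A_j\cap\{\xi_{r_j}>a_j\}} .
\]
On $[\tau',\tau'')$ we have $z\cdot e=\sum_kZ_k(z)\varphi_k(Y)$. If $a_j>c$, then $\{\xi_{r_j}>a_j\}\subset\{r_j<\tau'\}$. Therefore $Z(G)$ is $\widehat\F_{\tau'}$-measurable for $G$ as in the statement, and it takes finitely many values.

Suppose that $\sum_j|G_j|\|\varphi_{k_j}\|_\infty\le b$. For each value $v$ of $Z(G)$, the time
\[
\tau[v]=\inf\{t:\xi_t(v)\le c\}\wedge\bar T
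\]
lies in $[\tau',\tau'']$ and is optimal for $h+\sum_kv_k\varphi_k(Y)-c$, by Lemma \ref{proj}. It remains optimal on each event of $\widehat\F_{\tau'}$, since stopping times after $\tau'$ can be pasted along such events. Hence $\tau[Z(G)]$ attains $R_c(G\cdot e)$. This also applies to deterministic $G$. As $G$ is independent of $\Lambda$, we conclude that
\begin{equation}\label{paste}
R_c(G\cdot e)=\EE[\rho(G)],\qquad\text{where }\rho(z)=R_c(z\cdot e).
\end{equation}

\emph{Step 2.} By Step 1, for small $\eps>0$ the convex function $\eps\mapsto\rho(\eps z)$ has the subgradient
\[
\int(z\cdot e)\big(\ind_{\{\xi(\eps Z(z))>c\}}-\ind_{\{\xi>c\}}\big)d\lambda .
\]
Since $\theta$ is regular, $(\xi(\eps Z(z))-\xi)/\eps\to Z(z)\cdot\nabla\xi(0)$ boundedly and $\lambda$-a.e. The map $Z$ depends on $c$ only through the set $\{j:a_j>c\}$, so Lemma \ref{leb}(b) applies. Integrating the subgradient, we get for a.e.\ $c$ and all rational $z$,
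\[
\eps^{-2}\rho(\eps z)\to\tfrac12Q(z),\qquad Q(z)=D_c\big((z\cdot e)\,(Z(z)\cdot\nabla\xi(0))\big).
\]
Here $Q$ is a quadratic form. Convex functions which converge on a dense set converge locally uniformly, so $\rho(z)=\frac12Q(z)+o(|z|^2)$.

Replace $G_j^\eps$ by zero where its modulus exceeds a fixed small constant. This changes $R_c(G^\eps\cdot e)$ and $\EE[Q(G^\eps)]$ by $O(\eps^4)$. Now \eqref{paste} and the fourth moment bound prove the lemma when $\psi^\eps=0$.

\emph{Step 3.} If $\psi$ satisfies \eqref{typeB}, then
\[
(\psi,I_\tau)=-\EE\Big[\ind_{\{r<\tau<\sigma_{r,\delta}\}}\int_\tau^{\sigma_{r,\delta}}\psi_tdt\Big].
\]
On this event $U_\tau>\delta$. Hence $(\psi,I_{\tau_c})=0$, and if $\|\psi\|_4=O(\eps)$, then by \eqref{regret},
\[
|(\psi,I_\tau)|\le\sqrt\eps\,P(U_\tau>\delta)+\EE\Big(\int|\psi_t|dt-\sqrt\eps\Big)^+\le C\sqrt\eps\,\Delta_c(\tau)+C\eps^{5/2}.
\]
With $b_\pm=1\pm C\sqrt\eps$ and $\eta=G^\eps\cdot e$, formula \eqref{R} now gives
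\[
b_+R_c(\eta/b_+)-C\eps^{5/2}\le R_c(\eta+\psi^\eps)\le b_-R_c(\eta/b_-)+C\eps^{5/2}.
\]
Apply Step 2 to $G^\eps/b_\pm$.
\fproof

\subsection{The second order expansion for arbitrary perturbations}

\begin{theorem}\label{second}
Assume (H1)--(H3) and let $\theta$ be regular.
\begin{itemize}
\item[(i)] If $\eta\in L^4$, then $Q_c(\eta)=\lim_{\eps\downarrow0}2\eps^{-2}R_c(\eps\eta)$ exists and is finite for a.e.\ $c$.
\item[(ii)] If $\Theta\in L^4(\lambda;\XX)$ is progressive, then for a.e.\ $c$ there is a bounded quadratic form $Q$ on $\XX$ such that
\[
R_c(\Theta\cdot z+r_z)=\tfrac12Q(z)+o(|z|^2)\quad\text{whenever }\|r_z\|_2=O(|z|^2).
\]
\item[(iii)] Let $\eta\in L^4$ satisfy $\EE[\eta_t|\Lambda]=0$. Let $\eta^1,\dots,\eta^n$ be obtained by replacing $W$ by independent copies $W^1,\dots,W^n$, which together form the new auxiliary noise. For a.e.\ $c$,
\[
R_c\Big(\frac1n\sum_{i=1}^n\eta^i+r_n\Big)=\frac{Q_c(\eta)}{2n}+o(1/n)\quad\text{whenever }\|r_n\|_2=O(1/n).
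\]
\end{itemize}
\end{theorem}

\dproof
We first omit the remainders, and treat (i) and (iii) together. In (i) put $\eta^\eps=\eps\eta$. In (iii) put $\eps=n^{-1/2}$ and $\eta^\eps=\frac1n\sum_i\eta^i$. In both cases $\eta\mapsto\eta^\eps$ is linear and $\EE[|\eta^\eps|^4|\Lambda]\le3\eps^4\EE[\eta^4|\Lambda]$.

If $\eta=G\cdot e+\psi\in\mathcal A+\mathcal B$, then Lemma \ref{elem} gives (i) with $Q_c(\eta)=\EE[Q(G)]$. Subtracting the conditional expectation given $\Lambda$ replaces $G$ by $G-\EE G$ and preserves \eqref{typeB}. So in (iii) we may assume that $G$ and each summand of $\psi$ are centred. Then $\EE[Q(G^\eps)]=\EE[Q(G)]/n$, and Lemma \ref{elem} gives (iii).

For general $\eta$, use Lemma \ref{dense} to choose $\eta_j\in\mathcal A+\mathcal B$ within $2^{-j}$ of $\eta$, centred in case (iii). Put $w_j=|\eta|+2^j|\eta-\eta_j|$. By \eqref{cont} with $b=2^{-j}$ and Lemma \ref{leb}(a),
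\begin{equation}\label{err}
\limsup_{\eps\downarrow0}\eps^{-2}|R_c(\eta^\eps)-R_c(\eta_j^\eps)|\le C2^{-j}D_c(1+w_j^4).
\end{equation}
By \eqref{D}, the integral over $c$ of the right side is at most $C2^{-j}$. So the right side tends to zero for a.e.\ $c$. This proves (i) and (iii), with $Q_c(\eta)=\lim_jQ_c(\eta_j)$.

Next let $\eta$ be a vector of $l$ processes, and approximate each component. For a.e.\ $c$, the function $z\mapsto Q_c(z\cdot\eta)$ on $\mathbb Q^l$ is a pointwise limit of quadratic forms, so it is a quadratic form. By convexity, $\eps^{-2}R_c(\eps z\cdot\eta)$ converges locally uniformly in $z$. This proves (ii) when $\Theta$ has finite-dimensional range.

In general choose $\Theta^{(j)}$ with finite-dimensional range and $\|\Theta-\Theta^{(j)}\|_4\le2^{-j}$, and put $w_j=|\Theta|+2^j|\Theta-\Theta^{(j)}|$. By \eqref{cont},
\[
|R_c(\Theta\cdot z)-R_c(\Theta^{(j)}\cdot z)|\le2^{-j}\bar R_c(|z|w_j).
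\]
The right side does not depend on the direction of $z$, and it is estimated as in \eqref{err}. Hence, for a.e.\ $c$, the quadratic forms of the $\Theta^{(j)}$ converge in operator norm, and their limit satisfies (ii).

Finally let $\|r\|_2=O(\eps^2)$, and in (ii) write $\eps=|z|$ and $\eta^\eps=\Theta\cdot z$. By \eqref{cont} with $b=\sqrt\eps$,
\[
|R_c(\eta^\eps+r)-R_c(\eta^\eps)|\le\sqrt\eps\,\Big\{\bar R_c(|\eta^\eps|+\eps)+\int\big(\eps^{-1/2}|r|-\eps\big)^+d\lambda\Big\}.
\]
The first term in braces is $O(\eps^2)$ for a.e.\ $c$, by Lemma \ref{leb}(a). The second is at most $\eps^{-2}\|r\|_2^2=O(\eps^2)$.
\fproof

\subsection{Proof of Theorem \ref{main}}

We prove (A) and (B) for every regular $\theta$ and a.e.\ $c$, and deal with joint measurability at the end. Put $u=\Phi-g\ge0$.

(A) Uniqueness holds for all but countably many $c$, by Lemma \ref{proj}(a). For $y'=(s,x',\mu')$, formulas \eqref{dynkin} and \eqref{R} give
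\[
u(y')=(h^{y'}-c,I_{\tau_c})+R_c(h^{y'}-h).
\]
By Lemma \ref{flow} and Theorem \ref{second}(ii), for a.e.\ $c$,
\[
u(y')=u(y)+\EE\int_0^{\tau_c}\Theta_t\cdot z\,dt+\EE\int_0^{\tau_c}\Theta_2(z,z)_t\,dt+\tfrac12Q(z)+o(|z|^2).
\]
The function $g$ is twice differentiable, since $\mu\mapsto\<\mu,q\>$ is a bounded linear map on $\VV^*$. This proves (A).

(B) Let $Y^\delta$ be the state process started from $y^\delta=(s-\delta,x,\mu)$. We claim that
\begin{equation}\label{small}
\EE[u(Y^\delta(\delta))]=u(y)+\delta\,\G_0u(y)+o(\delta).
\end{equation}
Let $u_2$ be the Taylor polynomial found in (A), and let $\chi\in C_c^\infty(\RR^d\setminus\{x\})$. By It\^o's formula, \eqref{small} holds for $u_2+\chi$ in place of $u$. By Lemma \ref{flow}, $u(s,\cdot,\mu)$ is continuous with polynomial growth, and
\[
|u(s,x',\mu')-u(s,x',\mu)|\le C(1+|x'|)^C|\mu'-\mu|\quad\text{for }|\mu'-\mu|\le1 .
\]
Use (A) for $x'$ near $x$ and these facts for all other $x'$. We obtain $p\ge2$ such that, for each $\eps>0$, there are $\chi$ and $b>0$ with
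\[
|u-u_2-\chi|(s,x',\mu')\le\eps\,(|z|^2+|x'-x|^p)\quad\text{whenever }|\mu'-\mu|\le b .
\]
At $Y^\delta(\delta)$ the right side has expectation at most $C\eps\delta$. Its contribution to the jump integral in $\G_0$ is at most $C\eps$. By \eqref{FP}, the event $|\mu_\delta-\mu|>b$ has probability $O(\delta^3)$, so it contributes $o(\delta)$ by the Cauchy-Schwarz inequality. This proves \eqref{small}.

Put $k=h^{y^\delta}-c$. The dynamic programming principle \cite{E} states that
\[
u(y^\delta)=\sup_\tau\EE\Big[\int_0^{\tau\wedge\delta}k_tdt+\ind_{\{\tau\ge\delta\}}u(Y^\delta(\delta))\Big].
\]
Consequently
\begin{equation}\label{dpp}
0\le u(y^\delta)-\EE\Big[\int_0^\delta k_tdt+u(Y^\delta(\delta))\Big]\le\EE\Big(\int_0^\delta|k_t|dt-u(Y^\delta(\delta))\Big)^+ .
\end{equation}
By \eqref{small}, the expectation in the middle is $u(y)+\delta(f_{c,\theta}+\G g+\G_0u)(y)+o(\delta)$.

If $u(y)>0$, the right side of \eqref{dpp} is $o(\delta)$, because $u(Y^\delta(\delta))\to u(y)$ in probability. So the left derivative in time exists and $\G\Phi(y)+f_{c,\theta}(y)=0$.

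Suppose that $u(y)=0$. Since $u(y)=\int(\xi-c)^+d\lambda$, we have $c\ge\xi_0$. Discarding one value of $c$, we may assume $2b:=c-\xi_0>0$. Lemma \ref{proj} gives $(h-c,I_\tau)\le-2b\,\EE[\tau]$ for $\tau\le\bar T$. Splitting the gain from $y^\delta$ at time $\bar T$ and using Lemma \ref{flow}, we get
\[
0\le u(y^\delta)\le\int\big(|h^{y^\delta}-h|-b\big)^+d\lambda+\EE\Big(\int_{\bar T}^{\bar T+\delta}|k_t|dt-b\bar T\Big)^+=O(\delta^2).
\]
So the left derivative of $u$ is zero, and the first inequality in \eqref{dpp} gives $\G\Phi(y)+f_{c,\theta}(y)\le0$. This proves (B).

(C) The function $\Phi$ is jointly continuous in $(y,c,\theta)$, and the inclusion $\MM\subset\VV^*$ is continuous. Given candidates for the derivatives, Definition \ref{def} can therefore be tested on a countable dense set. Thus the differentiability statements and \eqref{VI2} form a Borel condition on $(y,c,\theta)$ and the candidates. The set of $(y,c,\theta)$ for which suitable candidates exist is analytic, hence universally measurable. Fubini's theorem now gives (A) and (B) for almost every pair $(c,\theta)$, and also (C). For the last assertion, let $\pi$ be the occupation measure of $Y$.
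\fproof

\section{Applications}

\subsection{The optimal time to stop a finite population}

Consider particles $X^{n,1},\dots,X^{n,n}$ which solve \eqref{state} with $\mu_t$ replaced by their empirical measure $\mu^n_t$. They share $B_1$. Particle $i$ has its own initial value with law $\mu$ and its own copy of $(B_2,\dots,B_m,\widetilde N)$. We call these data $W^i$; they are independent of each other and of $\Lambda$. Let $X^{n,0}$ solve \eqref{state} from $x$ with the original noise and the flow $\mu^n_t$. It is not counted in $\mu^n_t$, and it is omitted in case (H3)(a).

Define $J_n^\tau$ as in Problem \ref{prob}, with state $Y^n(t)=(s+t,X^{n,0}(t),\mu^n_t)$ and profit rate $f_{c,\theta}$. Let $\Phi_n=\sup_\tau J_n^\tau$, where $\tau$ may use all the noises. By It\^o's formula,
\[
J_n^\tau=\EE[g(Y^n(0))]+(h^n-c,I_\tau),
\]
where $h^n$ is the sum of $f_{0,\theta}(Y^n)$ and the drift of $g(Y^n)$. The next lemma is proved in the Appendix. For expansions of this kind without stopping, jumps or common noise, see Chassagneux, Szpruch and Tse \cite{CST}.

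\begin{lemma}\label{part}
There is $\eta\in L^4$, with $\EE[\eta_t|\Lambda]=0$, whose copies $\eta^i$ satisfy
\[
h^n=h+\frac1n\sum_{i=1}^n\eta^i+r_n,\qquad\|r_n\|_2=O(1/n).
\]
Moreover $n\EE[r_n|\Lambda]$ has a limit $h^\sharp$ in $L^2$, and $n(\EE[g(Y^n(0))]-g(y))$ has a limit $g^\sharp$.
\end{lemma}

The mean-field rule $\tau_c$ depends only on $\Lambda$. Hence $n(J_n^{\tau_c}-\Phi(y))\to g^\sharp+(h^\sharp,I_{\tau_c})$. On the other hand, $\Phi_n-J_n^{\tau_c}=R_c(h^n-h)$, to which Theorem \ref{second}(iii) applies. This gives the exact first order correction.

\begin{theorem}
Assume (H1)--(H3) and fix $y$ with $s<T$. For almost every $\theta$ and then almost every $c$, the optimal mean-field stopping time $\tau^*$ satisfies
\[
\lim_{n\to\infty}n\big(\Phi_n-J_n^{\tau^*}\big)=\tfrac12Q_c(\eta),
\]
and
\[
\Phi_n=\Phi(y)+\frac1n\Big(g^\sharp+\EE\int_0^{\tau^*}h^\sharp_tdt+\tfrac12Q_c(\eta)\Big)+o(1/n).
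\]
\end{theorem}

The first two terms in the bracket are the bias of the particle system under the mean-field rule. The third is the value of observing the individual particles. It is the second derivative of the stopping value in the direction of one particle's influence.

\subsection{A generic constant cost is not enough}

Let $d=2$, $T=3$, $s=0$, $\nu=0$ and $q(x)=x$. Let $dX_1=\sigma(t)dB_1$ and $dX_2=0$, where $\sigma\not\equiv0$ is smooth and supported in $[0,1]$. Take $g=0$ and
\[
f(t,M)=a(t)+\tanh M_1+b'(t)M_2 .
\]
Here $a,b\ge0$ are smooth, $a=2$ on $[0,1]$, $a=0$ on $[2,3]$, $b$ is supported in $[2,3]$, and $b(5/2)=1$. Take $\theta=0$, $|c|<1$, and the initial laws
\[
\mu^z=\tfrac{1+z}2\,\delta_{(0,1)}+\tfrac{1-z}2\,\delta_{(0,-1)},\qquad|z|\le1 .
\]
Then $J^\tau(\mu^z)=J^\tau(\mu^0)+z\,\EE[b(\tau)]$. The variable $G=\tanh\int\sigma dB_1$ has a continuous positive density $p$ on $(-1,1)$.

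For $z=0$ the profit rate is positive on $[0,1]$, its future is known at time $1$, and it equals $G-c$ on $[2,3]$. So there is an optimal time which avoids $(2,3)$ and equals $3$ on $\{G>c\}$. It follows that $\Phi(\mu^z)=\Phi(\mu^0)$ for $z\le0$. For $z>0$, stopping instead at $5/2$ on $\{c<G<c+2z\}$ gives
\[
\Phi(\mu^z)-\Phi(\mu^0)\ge\EE\big[(z-\tfrac12(G-c))^+\ind_{\{G>c\}}\big]=p(c)z^2+o(z^2).
\]
No polynomial of degree two has this behaviour on both sides of $0$. We have shown:

\begin{theorem}
There are data satisfying (H1)--(H3) and a state $y$ such that, for $\theta=0$ and every $c\in(-1,1)$, the value function is not twice differentiable at $y$.
\end{theorem}

\section{Appendix: Expansions of the dynamics}

Following an idea of Tanaka \cite{Ta}, we treat the mean field as an input and solve a fixed point equation. In this section $O(\eps)$ denotes a process with norm at most $C_p\eps$ in $L^p(\lambda)$ for every $p\ge2$.

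For a predictable $\HH$-valued process $V=O(1)$, let $X^a(V)$ solve \eqref{state} from $a\in\RR^d$, with $V_t$ in place of $M_t=\<\mu_t,q\>$. Put $\ell=(q,A_0q,A_1q)$. By (H1), this function of $(s,x,M)$ and all its derivatives have at most quadratic growth. By \eqref{gen} and (H2),
\begin{equation}\label{H}
(f_{0,\theta}+\G g)(s,x,\mu)=H\big(s,x,\<\mu,\ell(s,\cdot,\<\mu,q\>)\>\big),
\end{equation}
where $H$ is $C^\infty$ with derivatives of polynomial growth. Put $P^a_t(V)=\ell(s+t,X^a_t(V),V_t)$, and let $\Psi^a(V)=q(X^a(V))$ be its first component.

Differentiating \eqref{state} in $a$ and in the input gives linear equations. Their homogeneous parts have bounded coefficients (bounded by $C|\zeta|$ in the jump term), and their sources are products of lower order derivatives and input directions. The $L^p$ inequality for stochastic integrals with jumps \cite[Theorem 4.4.23]{Ap} and Gronwall's lemma bound these derivatives in every $L^p$, uniformly in $a$. Taylor's formula then gives, for $v=O(\eps)$ and $\eps\le1$,
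\begin{equation}\label{taylor}
P^a(M+v)=P^a+DP^av+\tfrac12D^2P^a(v,v)+O(\eps^3).
\end{equation}
The same holds for each derivative in $a$, with constants at most $C(1+|a|^2)$, and also for $X^a$. In addition,
\begin{equation}\label{volt}
\EE|\Psi^a_t(V)-\Psi^a_t(V')|^p\le C_p\int_0^t\EE|V_r-V'_r|^pdr,
\end{equation}
uniformly in $a$, and $D\Psi^a$ satisfies the corresponding bound.

\medskip\noindent\emph{Proof of Lemma \ref{flow}.}
A bar denotes conditional expectation given $B_1$, and measures act on the variable $a$. Suppose that $a\mapsto F(a)\in L^p(\lambda)$ has derivatives of all orders $j\ge0$ bounded by $C_j(1+|a|^2)$. Then Minkowski's inequality gives $F\in L^p(\lambda;\VV)$, and so $\|\<\varrho,F\>\|_p\le C|\varrho|$ for $\varrho\in\VV^*$. This also holds for Hilbert space valued $F$.

Put $\varrho=\mu'-\mu$. The mean field $M'$ for the initial law $\mu'$ solves
\[
M'=\<\mu,\bar\Psi(M')\>+\<\varrho,\bar\Psi(M')\>.
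\]
Let $\LL=\<\mu,D\bar\Psi\>$. By \eqref{volt}, the Neumann series for $(I-\LL)^{-1}$ converges in every $L^p$. Define
\[
v_1=\<\varrho,(I-\LL)^{-1}\bar\Psi\>,\qquad
v_2=(I-\LL)^{-1}\big(\<\varrho,D\bar\Psi v_1\>+\tfrac12\<\mu,D^2\bar\Psi(v_1,v_1)\>\big).
\]
By \eqref{taylor}, $M+v_1+v_2$ solves the equation for $M'$ up to $O(|\varrho|^3)$. Since $\mu'$ is a probability measure, \eqref{volt} and Gronwall's lemma give $M'=M+v_1+v_2+O(|\varrho|^3)$.

Insert this in
\[
h_t^{(s,x',\mu')}=H\big(s+t,X_t^{x'}(M'),\<\mu+\varrho,\bar P_t(M')\>\big)
\]
and use \eqref{taylor} again. We get a linear term, a bounded quadratic term and a remainder $O(|z|^3)$, with constants polynomial in $x$. The linear term has the form $F_0\cdot(x'-x)+\<\varrho,F\>$, with $F_0=O(1)$ and $F$ as above. This defines $\Theta\in L^4(\lambda;\XX)$. The estimate in $s$ follows from Gronwall's lemma, since the coefficients are Lipschitz in time.
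\fproof

\noindent\emph{Proof of Lemma \ref{part}.}
Let $P^i$ and $\Psi^i$ be the maps above for the data $W^i$, and let $\EE_i$ denote integration over $W^i$. The process $M^n=\<\mu^n,q\>$ solves $M^n=\frac1n\sum_i\Psi^i(M^n)$. For inputs which do not depend on $W^i$, put
\[
\LL_Pv=\EE_iDP^iv,\qquad\LL^2_P(v,v')=\EE_iD^2P^i(v,v').
\]
For $j\ne i$, the coefficients of the equations for $DP^i$ and $D^2P^i$ do not involve $W^j$. So $\EE_j$ commutes with $DP^i$, and also with $D^2P^i(\cdot,v')$ if $v'$ does not depend on $W^j$.

We say that a sequence of processes is \emph{expandable} if it has the form
\begin{equation}\label{exp}
V^n=V+\frac1n\sum_jv^j+\frac1{n^2}\sum_{j\ne k}v^{jk}+\frac1nv^0+O(n^{-3/2}).
\end{equation}
Here $V,v^0$ depend only on $\Lambda$, while $v^j$ and $v^{jk}$ are fixed functionals of $(\Lambda,W^j)$ and $(\Lambda,W^j,W^k)$. All of them are $O(1)$, and $\EE_jv^j=\EE_jv^{jk}=\EE_kv^{jk}=0$. By repeated use of Burkholder's inequality, a sum over $l$ distinct indices of $O(1)$ terms, centred in each index and depending on no other $W^i$, is $O(n^{l/2})$.

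If \eqref{exp} holds with $V=M$, then \eqref{taylor} gives
\begin{equation}\label{hoef}
\begin{split}
\frac1n\sum_iP^i(V^n)={}&\EE_1P^1+\frac1n\sum_j\big\{P^j-\EE_jP^j+\LL_Pv^j\big\}\\
&+\frac1{n^2}\sum_{j\ne k}\big\{DP^jv^k-\LL_Pv^k+\tfrac12\LL_P^2(v^j,v^k)+\LL_Pv^{jk}\big\}\\
&+\frac1n\big\{\EE_1[DP^1v^1+\tfrac12\LL_P^2(v^1,v^1)]+\LL_Pv^0\big\}+O(n^{-3/2}).
\end{split}
\end{equation}
Apart from the remainders in \eqref{taylor} and \eqref{exp} and terms which are $O(n^{-2})$, three kinds of sums were omitted:
\begin{itemize}
\item $n^{-3}$ times a sum over three indices, centred in each;
\item $n^{-3}$ times a sum over two indices, centred in one;
\item $n^{-2}$ times a centred sum over one index.
\end{itemize}
Each is $O(n^{-3/2})$. The right side of \eqref{hoef} is again expandable.

Take the first component of \eqref{hoef} and equate the three braces to $v^j$, $v^{jk}$ and $v^0$. These equations are solved in turn by applying $(I-\LL_\Psi)^{-1}$, which preserves the centring conditions. The resulting $V^n$ solves the equation for $M^n$ up to $O(n^{-3/2})$. By \eqref{volt} and Gronwall's lemma, $M^n$ is expandable. By \eqref{hoef}, so is $\frac1n\sum_iP^i(M^n)$.

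A map with a third order Taylor estimate whose coefficients depend only on $\Lambda$ preserves expandability. Indeed, in its quadratic term the pairs $j\ne k$ are centred in both indices, and the diagonal equals its conditional mean up to $O(n^{-3/2})$. We apply this first to $X^{n,0}=X^x(M^n)$ and then to $H$ in \eqref{H}. Thus $(f_{0,\theta}+\G g)(Y^n)$ is expandable, with leading term $h$. We take $\eta^j$ to be its first order kernel.

Finally, It\^o's formula gives $h^n=(f_{0,\theta}+\G g)(Y^n)+K^n/n+O(n^{-2})$, where
\[
K^n=\frac12\Big\<\mu^n,\ \sum_{j\ge2}D_M^2g(Y^n)(\nabla q\,\beta_j)^{\otimes2}+\int D_M^2g(Y^n)\big(q(\cdot+\gamma)-q\big)^{\otimes2}\nu(d\zeta)\Big\>
\]
and $\beta_j$ is column $j$ of $\beta$. Since $M^n-M=O(n^{-1/2})$, the conditional law of large numbers shows that $K^n$ converges in $L^2$. This proves the assertions about $r_n$. Taylor's formula for the average of the independent initial values gives the limit $g^\sharp$.
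\fproof

\end{document}
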